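# The Boundary of the Target Sets the Resolution of MMD Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability distribution is often approximated by $n$ equally weighted particles that minimize the Maximum Mean Discrepancy (MMD). With a Gaussian kernel the resulting error is very small, but it is measured only on analytic test functions. We ask how close the optimal particles are to the target in Wasserstein distance. We find the exact order for a large class of targets on convex bodies, and for a class of analytic kernels that includes the Gaussian and inverse multiquadric ones. The order is the same for all these kernels and is set by the boundary of the target. For the uniform distribution it is $n^{-1/(2d)}$ on a cube and $n^{-1/(d+1)}$ on a ball. For $d\ge2$ the minimizers are thus polynomially worse than i.i.d. samples, and when evaluated with the Laplace kernel they do not beat the Monte Carlo rate. The lower bounds hold for every stationary state of Gaussian MMD descent. Along the way we construct equal-weight cubature rules of optimal size, up to a constant, on every convex body. We also show that the optimal Gaussian MMD on the cube is $\exp(-\Theta(n^{1/(2d)}\log n))$.

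## 1. Introduction

Many methods in statistics and machine learning replace a distribution $\pi$ on $\mathbb R^d$ by an empirical measure $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. Independent samples give an integration error of order $n^{-1/2}$. Optimizing the points can do much better. For the uniform distribution on $[0,1]^d$ and smooth kernels, Xu, Korba and Slepčev (2022) bound the optimal MMD by $C(\log n)^{d-1}/n$, using low-discrepancy sets as competitors.

Such a bound does not describe the optimal points. In experiments on a Gaussian target, the same authors saw that particles optimized with a Gaussian kernel form rings, and that their advantage fades under a narrower evaluation kernel. This suggests a question in the compact setting of their theorem. *Down to which scale do the MMD minimizers resolve the target, and what determines that scale?*

For a density bounded above and below, the natural guess is $n^{-1/d}$. We show that on a convex body this guess is always wrong. To each target we attach an integer $m_n$, defined geometrically and without reference to the kernel. We prove that every minimizer satisfies
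$$W_p(\mu_n,\pi)\asymp 1/m_n,\qquad 1\le p<\infty .$$
For uniform distributions, $m_n\asymp n^{1/(2d)}$ on polytopes and $m_n\asymp n^{1/(d+1)}$ on smooth bodies.

The mechanism has two steps. Near a corner, polynomials of degree $m$ detect very small regions. Once such a region has mass well below $1/n$, equal weights can no longer match the moments of $\pi$. Analyticity then carries this local obstruction to the whole domain, and forces the particles onto hypersurfaces with typical spacing $1/m_n$.

Section 2 gives background and Section 3 reviews related work. Section 4 treats equal-weight cubature, Section 5 contains the main results, and Section 6 works out examples. The appendices complete the proofs.

**Notations.** We write $Q_R=[-R,R]^d$, and $\Pi_m$ for the real polynomials of total degree at most $m$. The $p$-Wasserstein distance is $W_p$, and $\hat\nu(\xi)=\int e^{-i\xi\cdot x}d\nu(x)$. The positive constants $c,C$ may change from line to line. They may depend on the dimension, the target, the kernel and the fixed parameters $R,p,s$, but never on $n$, $m$ or the particles. We write $a\asymp b$ when $cb\le a\le Cb$. Particles are allowed to coincide.

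## 2. Background

### 2.1. MMD Descent and Its Stationary States

Let $k(x,y)=\int e^{i\xi\cdot(x-y)}\omega(\xi)\,d\xi$, where $\omega\ge0$ is even and integrable. Throughout, $\nu=\mu_n-\pi$, and $f=\int k(\cdot,y)\,d\nu(y)$ is the witness function. The MMD (Gretton et al., 2012) is given by
$$\mathrm{MMD}^2(\mu_n,\pi)=\int f\,d\nu=\int|\hat\nu(\xi)|^2\omega(\xi)\,d\xi. \tag{1}$$
The gradient of (1) in $x_i$ is $\frac2n\nabla f(x_i)$. The *stationary states* of MMD descent (Arbel et al., 2019) are therefore the configurations with $\nabla f(x_i)=0$ for all $i$.

Besides $W_p$, we evaluate particles in the norms
$$\|\nu\|_{-s}^2=\int(1+|\xi|^2)^{-s}|\hat\nu(\xi)|^2d\xi,\qquad s>d/2 .$$
These are equivalent to the MMDs of Matérn kernels. The Laplace kernel $e^{-|x-y|/h}$ corresponds to $s=(d+1)/2$.

### 2.2. A Metric on Convex Bodies

Let $K\subset\mathbb R^d$ be compact and convex, with nonempty interior. Let $\mathcal A$ be the set of affine functions $\ell$ with $0\le\ell\le1$ on $K$. Following Dai and Prymak (2024), up to normalization, set
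$$\rho(x,y)=\max_{\ell\in\mathcal A}\big|\sqrt{\ell(x)}-\sqrt{\ell(y)}\big|,\qquad B(x,r)=\{y\in K:\rho(x,y)\le r\}.$$
This is a metric of diameter $1$ on $K$, and $c|x-y|\le\rho(x,y)\le C|x-y|^{1/2}$. Its balls are convex, since they are intersections of $K$ with slabs. A ball of radius $r$ has Euclidean size about $r$ in the interior, but only $r^2$ at a vertex. Polynomials of degree $m$ vary on the scale $\rho\approx1/m$.

## 3. Related Work

**MMD quantization.** Equal-weight rates of order $1/n$, up to logarithms, follow from low-discrepancy sets (Xu et al., 2022) or from kernel thinning (Dwivedi & Mackey, 2024). Colasanto et al. (2026) find sharp rates for power kernels. With free weights, the Gaussian kernel allows exponential convergence (Karvonen et al., 2021). Chen et al. (2025) show that stationary states integrate a fixed function of the kernel's Hilbert space with error $o(\mathrm{MMD})$. We study the error of the optimal points on functions outside that space.

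**Zeros of the witness function.** Polyanskiy and Wu (2020) count the zeros of an analytic optimality condition to bound the number of atoms of a nonparametric maximum likelihood estimator. The closest work to ours is by Logarajah, Knoblauch and Sharrock (2026). They consider the Gaussian kernel on the line, a compactly supported target and optimized weights. They show that a stationary state with MMD at least $\varepsilon$ has $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ distinct locations. We treat equal weights in every dimension, identify the attainable $\varepsilon$, and obtain matching upper and lower bounds. Our zero estimate uses classical tools, in the spirit of Berndtsson (1978) and Donnelly and Fefferman (1988). The passage from matching moments to Wasserstein upper bounds is standard; see Kong and Valiant (2017).

**Equal-weight cubature.** Bernstein (1937) showed that an equal-weight rule of degree $m$ on an interval needs order $m^2$ nodes. Repeated nodes appear in this theory in Gautschi and Yanagiwara (1974) and Kuijlaars (1993). The optimal size is known on spheres (Bondarenko et al., 2013), for doubling weights on an interval (Gilboa & Peled, 2017), and for doubling weights on spheres, balls and simplices (Dai & Feng, 2019). Section 4 covers all convex bodies. It combines the degree argument of Bondarenko et al., Kane's (2015) idea of moving nodes along a path, and the polynomial estimates of Dai and Prymak (2024).

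## 4. Equal-Weight Cubature on Convex Bodies

**Assumption 1.** The target $\pi$ is a probability measure on $K$, and $\pi(B(x,2r))\le C\pi(B(x,r))$ for all $x\in K$ and $r>0$. Moreover, $\pi$ dominates a positive multiple of Lebesgue measure on some closed cube $Q$ in the interior of $K$.

Every density bounded above and below on $K$ qualifies; see Section 6. Define
$$v(r)=\inf_{x\in K}\pi(B(x,r)),\qquad m_n=\min\{m\in\mathbb N:\ v(1/m)\le1/n\}. \tag{2}$$
Thus $1/m_n$ is the radius at which the lightest ball carries the mass of one particle.

Doubling gives an exponent $D$ such that $\pi(B(x,\lambda r))\le C\lambda^D\pi(B(x,r))$ for $\lambda\ge1$. Summing over dyadic annuli,
$$\int(1+m\rho(x,y))^{-D-1}d\pi(y)\le C\pi(B(x,1/m)). \tag{3}$$
For $0<r\le1$ we also have
$$cr^D\le v(r)\le Cr^d,\qquad v(2r)\le Cv(r),\qquad 2v(r/5)\le v(r). \tag{4}$$
The bound $Cr^d$ holds because $K$ contains $cr^{-d}$ disjoint balls of radius $r$. For the last inequality, use connectedness to pick $y$ with $\rho(x,y)=r/2$. Then $B(x,r/5)$ and $B(y,r/5)$ are disjoint subsets of $B(x,r)$. The other two bounds follow from doubling.

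In particular $cn^{1/D}\le m_n\le Cn^{1/d}$. The last inequality in (4) also shows that, for large $n$, the quantity $n\,v(1/m)$ can be made larger or smaller than any given constant by an integer $m\asymp m_n$.

The next two results identify $m_n$, up to constants, as the highest degree that $n$ equal weights can integrate exactly.

**Proposition 4.1.** *Suppose Assumption 1 holds. There is $c_0>0$ with the following property. If $n\,v(1/m)\le c_0$, then for any $x_1,\dots,x_n\in\mathbb R^d$ there is $P\in\Pi_{4m}$ with $|P|\le1$ on $K$ and $|\int P\,d\nu|\ge c\,v(1/m)$.*

*Proof.* Choose $x$ with $b:=\pi(B(x,1/m))\le2v(1/m)$. Let $U\in\Pi_m$ be the polynomial of Lemma A.2 centred at $x$. By (3), $\int U^2d\pi\le Cb$. By Lemma A.1, $U\ge1/2$ on $B(x,c/m)$, so $\int U^4d\pi\ge c_1b$.

Suppose that both $U^2$ and $U^4$ are integrated with error at most $c_1b/2$. Since all weights equal $1/n$,
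$$\frac{c_1b}2\le\int U^4d\mu_n\le n\Big(\int U^2d\mu_n\Big)^2\le Cnb^2 .$$
This is impossible if $c_0$ is small. □

**Proposition 4.2.** *Suppose Assumption 1 holds. There is $C_0$ with the following property. If $n\,v(1/m)\ge C_0$, then there are $x_1,\dots,x_n\in K$ with $\int P\,d\mu_n=\int P\,d\pi$ for all $P\in\Pi_m$.*

The proof is in Appendix B.

## 5. MMD Quantization with Analytic Kernels

**Assumption 2.** For some $a\ge1$, we have $\omega(\xi)\ge ce^{-C|\xi|^a}$ for all $\xi$, and $\int e^{c|\xi|^a}\omega(\xi)\,d\xi<\infty$.

A Gaussian kernel of any fixed bandwidth satisfies this with $a=2$. The inverse multiquadric kernel $(1+|x-y|^2/h^2)^{-\beta}$, $\beta>0$, satisfies it with $a=1$. Indeed, its spectral density is a multiple of $|\xi|^{\beta-d/2}\mathsf K_{d/2-\beta}(h|\xi|)$, where $\mathsf K$ is the modified Bessel function of the second kind.

Put $L(m)=1$ if $a=1$, and $L(m)=\log m$ if $a>1$. Fix any $R$ such that $Q_R$ contains all points within distance $1$ of $K$. We first determine the size of the quantization error.

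**Theorem 5.1.** *Suppose Assumptions 1 and 2 hold. For all large $n$, the MMD attains its minimum over $x_1,\dots,x_n\in\mathbb R^d$, every minimizer lies in $Q_R$, and*
$$e^{-Cm_nL(m_n)}\le\min_{x_1,\dots,x_n}\mathrm{MMD}(\mu_n,\pi)\le e^{-cm_nL(m_n)}.$$

*Proof.* Take the points of Proposition 4.2 with $m\asymp m_n$. Taylor's formula for $e^{-i\xi\cdot x}$ gives $|\hat\nu(\xi)|\le2(C_1|\xi|/m)^m$. Splitting (1) at $|\xi|=\Omega$,
$$\mathrm{MMD}^2\le C(C_1\Omega/m)^{2m}+Ce^{-c\Omega^a}.$$
Choose $\Omega=m/(eC_1)$ if $a=1$, and $\Omega=m^b$ with $1/a<b<1$ if $a>1$. This proves the upper bound.

By Lemma A.6, a particle at distance at least $1$ from $K$ forces $\mathrm{MMD}\ge e^{-C\sqrt{m_n}}$. The minimization therefore reduces to a compact set of configurations in $Q_R$.

For any configuration in $Q_R$, apply Proposition 4.1 with $m\asymp m_n$. The polynomial $P$ is bounded by $1$ on the cube $Q$, so the absolute values of its coefficients sum to at most $C^m$. By (4), some multi-index with $|\alpha|\le4m$ then satisfies $|\int x^\alpha d\nu|\ge e^{-Cm}$. Cauchy's estimate gives
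$$e^{-Cm}\le|\partial^\alpha\hat\nu(0)|\le\frac{\alpha!}{(4m)^{|\alpha|}}\max_{|z_j|\le4m}|\hat\nu(z)|\le\max_{|z_j|\le4m}|\hat\nu(z)|,$$
where $z\in\mathbb C^d$. Lemma A.5, applied with $4m$, yields the lower bound. □

The next result limits where stationary particles can lie.

**Proposition 5.2.** *Suppose Assumptions 1 and 2 hold, $n$ is large, and $x_1,\dots,x_n\in Q_R$. For every $\delta\in(0,1]$, the set $\{x\in Q_R:\nabla f(x)=0\}$ can be covered by $Cm_n\delta^{1-d}$ Euclidean balls of radius $\delta$. For the Gaussian kernel, this holds for arbitrary $x_1,\dots,x_n\in\mathbb R^d$.*

At every scale, then, a stationary state takes no more room than a hypersurface of area $Cm_n$.

*Sketch of proof.* By Theorem 5.1, some partial derivative of $f$ is not too small on $Q_R$. By Assumption 2, it is not too large in the complex domain. These two facts bound its zero set as if it were a polynomial of degree $Cm_n$. The full proof is in Appendix C.

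We can now state the main result.

**Theorem 5.3.** *Suppose Assumptions 1 and 2 hold. Let $1\le p<\infty$ and $s>d/2$. For all large $n$:*

*(i) Every stationary state in $Q_R$ satisfies*
$$W_1(\mu_n,\pi)\ge c\,m_n^{-1},\qquad\|\mu_n-\pi\|_{-s}\ge c\,m_n^{-s}.$$
*For the Gaussian kernel, this holds for every stationary state in $\mathbb R^d$.*

*(ii) Every minimizer of the MMD satisfies*
$$W_p(\mu_n,\pi)\asymp m_n^{-1}.$$
*If $\pi$ has a square-integrable density, then also $\|\mu_n-\pi\|_{-s}\asymp m_n^{-s}$.*

*Sketch of proof.* Proposition 5.2 leaves half of $Q$ at distance $c/m_n$ from all particles, which gives (i). For (ii), the very small MMD of a minimizer forces $\hat\nu$ to be exponentially small up to frequency $cm_n$. The full proof is in Appendix D.

*Remark 5.4.* Theorems 5.1 and 5.3(ii) also hold when the minimization is restricted to $K^n$. The competitors of Proposition 4.2 lie in $K$, and the proof of (i) uses stationarity only for particles in the interior of $K$.

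*Remark 5.5.* The factor $m_n$ in Proposition 5.2 is optimal. If $J$ balls of radius $\delta$ cover the particles, then $W_1\ge cJ^{-1/d}-\delta$, because $\pi$ dominates a multiple of Lebesgue measure on $Q$. For a minimizer and $\delta=1/m_n$, this gives $J\ge cm_n^d$. When $d=1$, letting $\delta\to0$ in Proposition 5.2 shows that a minimizer has $\asymp m_n$ distinct points. For the uniform distribution on an interval, the $n$ optimal particles occupy $\Theta(\sqrt n)$ sites.

## 6. Examples

### 6.1. Quantization Rates

**General convex bodies.** Let $\pi$ have a density bounded above and below on $K$. If $y'=x+(y-x)/4$, then $\sqrt{\ell(y')}\ge\frac12\sqrt{\ell(y)}$ for all $\ell\in\mathcal A$. Hence
$$\big|\sqrt{\ell(y')}-\sqrt{\ell(x)}\big|=\frac{|\ell(y)-\ell(x)|}{4\big(\sqrt{\ell(y')}+\sqrt{\ell(x)}\big)}\le\frac12\big|\sqrt{\ell(y)}-\sqrt{\ell(x)}\big|.$$
It follows that $\mathrm{vol}\,B(x,2r)\le4^d\,\mathrm{vol}\,B(x,r)$, as observed by Dai and Prymak. So Assumption 1 holds.

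Every ball $B(x,r)$ contains $x+r^2(K-x)$. If $x$ is a point where $K$ touches an enclosing sphere, then $B(x,r)$ lies in a spherical cap of height $Cr^2$. Therefore $cr^{2d}\le v(r)\le Cr^{d+1}$, and
$$cn^{1/(2d)}\le m_n\le Cn^{1/(d+1)}. \tag{5}$$

**Corners.** Suppose that some $x\in K$ and $\ell\in\mathcal A$ satisfy $\ell(x)=0$ and $\ell(y)\ge c|y-x|$ on $K$. This holds at a vertex of a polytope. Then $B(x,r)$ has Euclidean diameter at most $Cr^2$, so $m_n\asymp n^{1/(2d)}$.

**Smooth bodies.** If $\partial K$ is $C^2$, each point of $K$ lies in a Euclidean ball $E\subset K$ of fixed radius. View $E$ as the projection of a sphere in $\mathbb R^{d+1}$. Along a great circle, any $\ell\in\mathcal A$ has the form $\alpha+\beta\cos t$ with $|\beta|\le\alpha\le1$. Thus $\sqrt\ell$ is uniformly Lipschitz on the sphere. It follows that $B(x,r)$ contains the projection of a spherical cap of radius $cr$, whose volume is at least $cr^{d+1}$. So $m_n\asymp n^{1/(d+1)}$.

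**Beta distributions.** On $[0,1]^d$, write $x_j=\sin^2\theta_j$. Each $\ell\in\mathcal A$ is a combination of $1$, $x_j$ and $1-x_j$ with coefficients in $[0,1]$, so $\rho$ is comparable to the Euclidean distance in $\theta$. A product of $\mathrm{Beta}(\alpha,\alpha)$ laws has density proportional to $\prod_j(\sin\theta_j\cos\theta_j)^{2\alpha-1}$ in these coordinates. It is doubling, and $v(r)\asymp r^{2\alpha d}$ for $\alpha\ge1/2$. Every Wasserstein exponent in $(0,1/d]$ therefore occurs. The arcsine law, $\alpha=1/2$, attains $1/d$.

| Target | $W_p$ | Laplace MMD | $-\log$ of Gaussian MMD |
|---|---|---|---|
| Uniform on a polytope | $n^{-1/(2d)}$ | $n^{-(d+1)/(4d)}$ | $n^{1/(2d)}\log n$ |
| Uniform on a $C^2$ body | $n^{-1/(d+1)}$ | $n^{-1/2}$ | $n^{1/(d+1)}\log n$ |
| $\mathrm{Beta}(\alpha,\alpha)^{\otimes d}$, $\alpha>\frac12$ | $n^{-1/(2\alpha d)}$ | $n^{-(d+1)/(4\alpha d)}$ | $n^{1/(2\alpha d)}\log n$ |

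*Table 1.* Exact orders for the minimizers of the Gaussian MMD.

The loss is not confined to the boundary, since the lower bound is proved inside any fixed interior cube. For instance, replace a ball by its convex hull with one nearby outside point. For large $n$, the gaps around the centre then grow from order $n^{-1/(d+1)}$ to order $n^{-1/(2d)}$.

### 6.2. Comparison with Other Point Sets

**Independent samples.** For $d\ge2$, these have expected $W_1$ error $O(n^{-1/d})$, up to a logarithm when $d=2$ (Fournier & Guillin, 2015). Their Laplace MMD is of order $n^{-1/2}$. Consider a density bounded above and below on any convex body. By (5), every stationary state of Gaussian MMD descent is polynomially worse in $W_1$, and is no better in order in Laplace MMD.

**Low-discrepancy sets.** For the uniform distribution on the cube, a minimizer leaves an empty box of volume $cm_n^{-d}\asymp n^{-1/2}$. Its discrepancy is thus at least $cn^{-1/2}$. The minimizers are very different from the sets used to bound their error.

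**The Laplace kernel.** Split the cube into $n$ cells of equal volume and diameter $O(n^{-1/d})$, and draw one uniform point in each. The expected squared Laplace MMD is $O(n^{-1-1/d})$. A minimizer of the Laplace MMD over the cube does at least as well. Each Gaussian spectral density is bounded by a multiple of the Laplace one, so this minimizer also beats Monte Carlo at every fixed Gaussian bandwidth. Thus Laplace points stay better than Monte Carlo under a Gaussian evaluation, while Gaussian points do not under a Laplace evaluation. This agrees with the preference for the Laplace kernel expressed by Xu et al. (2022).

## 7. Conclusion

For analytic kernels and convex supports, the single quantity $m_n$ governs the optimal MMD, the gaps between the optimal particles, and their Wasserstein and Sobolev errors. Our results are asymptotic in $n$, for fixed dimension and bandwidth. The lower bounds concern exact stationary states, and a run stopped early may be better distributed. We have not estimated how long MMD descent takes to open the gaps, or decided whether all local minimizers attain the upper bounds.

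## References

Arbel, M., Korba, A., Salim, A., and Gretton, A. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

Berndtsson, B. Zeros of analytic functions of several variables. *Ark. Mat.*, 16, 1978.

Bernstein, S. N. Sur les formules de quadrature de Cotes et Tchebycheff. *C. R. Acad. Sci. URSS*, 14, 1937.

Bondarenko, A., Radchenko, D., and Viazovska, M. Optimal asymptotic bounds for spherical designs. *Ann. of Math.*, 178, 2013.

Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X., and Oates, C. J. Stationary MMD points. arXiv:2505.20754, 2025.

Colasanto, F., Focardi, M., Fornasier, M., and Mattesini, F. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

Dai, F. Multivariate polynomial inequalities with respect to doubling weights and $A_\infty$ weights. *J. Funct. Anal.*, 235, 2006.

Dai, F. and Feng, H. Chebyshev-type cubature formulas for doubling weights on spheres, balls, and simplexes. *Trans. Amer. Math. Soc.*, 372, 2019.

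Dai, F. and Prymak, A. Optimal polynomial meshes exist on any multivariate convex domain. *Found. Comput. Math.*, 24, 2024.

Donnelly, H. and Fefferman, C. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.*, 93, 1988.

Dwivedi, R. and Mackey, L. Kernel thinning. *J. Mach. Learn. Res.*, 25, 2024.

Fournier, N. and Guillin, A. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 162, 2015.

Gautschi, W. and Yanagiwara, H. On Chebyshev-type quadratures. *Math. Comp.*, 28, 1974.

Gilboa, S. and Peled, R. Chebyshev-type quadratures for doubling weights. *Constr. Approx.*, 45, 2017.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., and Smola, A. A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 2012.

Kane, D. M. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.*, 367, 2015.

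Karvonen, T., Oates, C. J., and Girolami, M. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.*, 90, 2021.

Kong, W. and Valiant, G. Spectrum estimation from samples. *Ann. Statist.*, 45, 2017.

Kuijlaars, A. B. J. The minimal number of nodes in Chebyshev type quadrature formulas. *Indag. Math.*, 4, 1993.

Lelong, P. Intégration sur un ensemble analytique complexe. *Bull. Soc. Math. France*, 85, 1957.

Logarajah, T. J., Knoblauch, J., and Sharrock, L. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

Polyanskiy, Y. and Wu, Y. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

Xu, L., Korba, A., and Slepčev, D. Accurate quantization of measures via interacting particle-based optimization. *ICML*, 2022.

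## A. Lemmas

Assumptions 1 and 2 are in force throughout the appendices. The first two lemmas are versions of estimates of Dai and Prymak (2024). We include proofs for completeness.

**Lemma A.1.** *If $P\in\Pi_m$ and $|P|\le1$ on $K$, then $|P(x)-P(y)|\le Cm\rho(x,y)$ for all $x,y\in K$.*

*Proof.* Fix an interior point $o$ of $K$. There is $\kappa\in(0,1]$ such that $\ell(o)\ge\kappa$ for all $\ell\in\mathcal A$ with $\max_K\ell=1$. The half-spaces $\{\ell\ge0\}$ of these functions intersect in $K$. Put $t_0=\sqrt\kappa/2$ and $r=\rho(x,y)$. We may assume $0<mr\le t_0/2$, since otherwise the claim is trivial.

Let $z_t=x+t(y-x)/r$. For $\ell$ as above, $|\ell(y)-\ell(x)|\le r(2\sqrt{\ell(x)}+r)$. Hence
$$\ell(z_t)\ge\ell(x)-2|t|\sqrt{\ell(x)}-|t|r\ge-2(t^2+r^2).$$
Set $\tau(t)=2(t^2+r^2)/\kappa$ and $\gamma(t)=(1-\tau(t))z_t+\tau(t)o$. For $|t|\le t_0$ we have $\tau(t)\le1$ and $\ell(\gamma(t))\ge0$, so $\gamma(t)\in K$.

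The polynomial $P\circ\gamma$ has degree at most $3m$. Bernstein's inequality on $[-t_0,t_0]$ gives $|P(\gamma(0))-P(\gamma(r))|\le Cmr$. Markov's inequality on the segments $[x,o]$ and $[y,o]$ gives
$$|P(x)-P(\gamma(0))|+|P(y)-P(\gamma(r))|\le Cm^2r^2\le Cmr.\qquad\square$$

From now on, fix an integer $q\ge D+1$.

**Lemma A.2.** *For $x\in K$ and $m\ge1$, there is $U\in\Pi_m$ with $U(x)=1$ and $0\le U\le\min\{1,\,C(1+m\rho(x,\cdot))^{-q}\}$ on $K$.*

*Proof.* We start in one variable. For $t,t_0\in[0,1]$, put $\theta=\arcsin\sqrt t$ and $\theta_0=\arcsin\sqrt{t_0}$. For an integer $j\ge1$, let
$$F_j(\theta)=\Big(\frac{\sin j\theta}{j\sin\theta}\Big)^2,\qquad g(t)=F_j(\theta-\theta_0)+F_j(\theta+\theta_0).$$
Then $g$ is a polynomial in $t$ of degree at most $j-1$, with $0\le g\le2$ and $g(t_0)\ge1$. Also $|\sin(\theta\pm\theta_0)|\ge|\sqrt t-\sqrt{t_0}|$. So $u=1-(1-g/g(t_0))^2$ has degree at most $2(j-1)$ and satisfies
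$$u(t_0)=1,\qquad0\le u(t)\le\min\big\{1,\ 4j^{-2}(\sqrt t-\sqrt{t_0})^{-2}\big\}.$$

Let $M>0$. For each $i\ge0$ with $2^i\le M$, consider the annulus $\{2^i\le M\rho(x,\cdot)\le2^{i+1}\}$. By doubling, it is covered by at most $C$ balls $B(z,2^{i-2}/M)$ centred in it. For each such ball, choose $\ell\in\mathcal A$ attaining $\rho(x,z)$. On the ball, $|\sqrt\ell-\sqrt{\ell(x)}|\ge2^{i-1}/M$. With $t_0=\ell(x)$ and $j=\lceil M2^{-i/2}\rceil$, the polynomial $u\circ\ell$ is at most $16\cdot2^{-i}$ there.

The product of all these polynomials has degree at most $C\sum_iM2^{-i/2}\le C_1M$. It equals $1$ at $x$ and lies between $0$ and $\min\{1,32/(M\rho(x,\cdot))\}$ on $K$. Take its $q$-th power, with $M=m/(C_1q)$. □

The next lemma is a maximal inequality of the type used by Dai (2006). For $P\in\Pi_m$, let
$$P^*(x)=\max_{y\in K}|P(y)|\,(1+m\rho(x,y))^{-q}.$$
The triangle inequality gives $P^*(y)\le(1+m\rho(x,y))^qP^*(x)$.

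**Lemma A.3.** *Let $P\in\Pi_m$. If $m\rho(x,y)\le1$, then $|P(x)-P(y)|\le Cm\rho(x,y)P^*(x)$. Moreover, $\int P^*d\pi\le C\int|P|\,d\pi$.*

*Proof.* Let $U$ be the polynomial of Lemma A.2 centred at $x$. Then $|PU|\le CP^*(x)$ on $K$, and $|P(y)|\le2^qP^*(x)$. Apply Lemma A.1 to $PU$ and to $U$ in the inequality
$$|P(x)-P(y)|\le|(PU)(x)-(PU)(y)|+|P(y)|\,|U(y)-U(x)|.$$
This proves the first claim.

Now fix $x$, and let $y$ attain the maximum in $P^*(x)$. Then $P^*(y)\le(1+m\rho(x,y))^qP^*(x)=|P(y)|$. By the first claim, $|P|\ge|P(y)|/2$ on $B(y,c/m)$. Averaging over this ball and using doubling,
$$P^*(x)\le C\int\frac{|P(z)|\,(1+m\rho(x,z))^{-q}}{\pi(B(z,1/m))}\,d\pi(z).$$
Integrate in $x$ and use (3). □

**Lemma A.4.** *Let $G\subset\mathbb C$ be bounded, open and convex. Let $S\subset G$ be compact, with $[-R,R]\subset S$. Let $F$ be holomorphic on $G^d$, with $|F|\le1$ and $\max_{S^d}|F|\ge e^{-N}$. Then, with $C$ depending only on $G,S,R,d$:*

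*(a) $\int_{Q_R}\big|\log|F|\big|\,dx\le CN$.*

*(b) For $\delta\in(0,1]$, the zeros of $F$ in $Q_R$ can be covered by $C(1+N)\delta^{1-d}$ balls of radius $\delta$.*

*Proof.* Choose $\delta_0>0$ and a compact convex set $S'\subset G$ that contains $S$ and the rectangle $\{|\mathrm{Re}\,z|\le R+\delta_0,\ |\mathrm{Im}\,z|\le\delta_0\}$.

Let $u\le0$ be subharmonic on $G$, with Riesz measure $\lambda$. We claim that for any $\zeta\in S'$ and any horizontal segment $I\subset S'$,
$$\lambda(S')+\int_I|u|\le C|u(\zeta)|. \tag{6}$$
The Riesz representation gives $-u=h+\int g(\cdot,w)\,d\lambda(w)$, where $h\ge0$ is harmonic and $g$ is the Green function of $G$. Harnack's inequality gives $\int_Ih\le Ch(\zeta)$. It also gives $\int_Ig(\cdot,w)\le Cg(\zeta,w)$ for $w$ outside a fixed compact neighbourhood of $S'$ in $G$. For $w$ inside that neighbourhood, $\int_Ig(\cdot,w)\le C$ and $g(\zeta,w)\ge c$. This proves (6).

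Now let $u=\log|F|$, and pick $z^0\in S^d$ with $|u(z^0)|\le N$. Applying (6) in each variable in turn proves (a).

For (b), fix $j$. Let $n_j(z')$ be the number of zeros of $F$ with $z_j\in S'$, counted with multiplicity, when the other variables are frozen at $z'$. Apply the mass bound of (6) in the variable $z_j$, and the integral bound in the others. This gives $\int n_j(z')\le CN$ over any product of $d-1$ horizontal segments in $S'$.

Let $\delta\le\delta_0$. Integrate over the heights of these segments in $[-\delta,\delta]$, and sum over $j$. The positive measure $\Delta u=\sum_j\Delta_{z_j}u$ then satisfies
$$\Delta u\big(\{|\mathrm{Re}\,z_i|\le R+\delta,\ |\mathrm{Im}\,z_i|\le\delta\text{ for all }i\}\big)\le CN\delta^{d-1}.$$
Lelong's inequality (Lelong, 1957) states that $\Delta\log|F|$ gives mass at least $c_dr^{2d-2}$ to a ball of radius $r$ in $\mathbb C^d$ centred at a zero of $F$. Take $r=\delta/2$. It follows that a $\delta$-separated set of zeros in $Q_R$ has at most $CN\delta^{1-d}$ points. A maximal such set gives the covering. For $\delta>\delta_0$ the claim is trivial. □

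For an entire function $F\not\equiv0$, put
$$M_F(t)=\log\max_{|z_j|\le t}|F(z)|,\qquad N_F(t)=M_F(2t)-M_F(t).$$
By Hadamard's three circles theorem, $M_F$ is convex in $\log t$, so $N_F$ is nondecreasing. Apply Lemma A.4(a) to $e^{-M_F(2r)}F(r\,\cdot)$ on $Q_1$, taking for $G$ and $S$ the discs of radii $2$ and $1$. The mean of $\log|F|$ over $Q_r$ is then at least $M_F(r)-CN_F(r)$. Hence, for $0<r\le T$,
$$\frac1{(2r)^d}\int_{Q_r}\log|F|\ \ge\ M_F(T)-C\log(2T/r)\,N_F(T). \tag{7}$$

**Lemma A.5.** *For every $b>0$ there is $A$ with the following property. If the particles lie in $Q_R$, $m\ge2$ and $M_{\hat\nu}(m)\ge-bm$, then $\mathrm{MMD}(\mu_n,\pi)\ge e^{-AmL(m)}$.*

*Proof.* Since $\nu$ is supported in $Q_R$, we have $M_{\hat\nu}(2m)\le Cm$. Thus $N_{\hat\nu}(m)\le(b+C)m$. Use (7) with $T=m$ and $r=m^{1/a}$, so that $\log(2T/r)\le CL(m)$. Its right side is at least $-C(1+b)mL(m)$.

On $Q_r$ we have $\omega\ge e^{-Cm}$. By (1) and the concavity of the logarithm, the left side of (7) is at most $\log\mathrm{MMD}+Cm$. □

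Fix an even Schwartz probability density $\varphi$ such that $\hat\varphi$ is nonnegative, supported in the unit ball, and at least $c$ on the ball of radius $1/2$. One can take for $\hat\varphi$ the normalized convolution square of a smooth radial bump.

**Lemma A.6.** *If $n$ is large and some particle is at distance at least $1$ from $K$, then $\mathrm{MMD}(\mu_n,\pi)\ge e^{-C\sqrt{m_n}}$.*

*Proof.* Let $x_i$ be that particle. Put $\Omega=m_n^{1/(2a)}$ and $g(x)=\varphi(\Omega(x-x_i))$. Since $\Omega$ grows at least like a power of $n$, we have $\sup_Kg=o(1/n)$. Thus $\int g\,d\nu\ge\varphi(0)/(2n)$.

The transform $\hat g$ is supported in $\{|\xi|\le\Omega\}$ and has bounded $L^2$ norm. By Cauchy–Schwarz and (1), $\int g\,d\nu\le Ce^{C\Omega^a}\mathrm{MMD}$. Finally, $\log n\le C\sqrt{m_n}$. □

## B. Proof of Proposition 4.2

Let $\delta\in(0,1/2)$ be a small constant, chosen below. In this proof, $c$ and $C$ do not depend on $\delta$.

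**A path through a net.** Let $\{y_j\}$ be a maximal $\delta/m$-separated set in $(K,\rho)$. Its Voronoi cells $E_j$, with ties broken by index, satisfy
$$B(y_j,\delta/(3m))\subset E_j\subset B(y_j,\delta/m).$$
Join two points of the net when their distance is at most $2\delta/m$. This graph is connected because $K$ is, and it has bounded degree by doubling. A depth-first traversal of a spanning tree gives a walk $z_0,\dots,z_J$ that visits each $y_j$ at least once and at most $C$ times.

Let $\gamma:[0,J]\to K$ be piecewise affine, with $\gamma(l)=z_l$. Since balls are convex, $\gamma([l,l+1])\subset B(z_l,2\delta/m)$.

Divide the mass $\pi(E_j)$ equally among the visits to $y_j$. This gives a probability vector $(b_l)$ with $b_l\ge c\,v(\delta/(3m))$. Once $\delta$ is fixed, (4) lets us choose $C_0$ so that $b_l\ge3/n$ for all $l$.

Let $V=\{P\in\Pi_m:\int P\,d\pi=0\}$, with the norm $\|P\|=\int|P|\,d\pi$. For $P\in V$ with $\|P\|=1$, Lemma A.3 gives $\sum_j\int_{E_j}|P-P(y_j)|\,d\pi\le C\delta$. Also $P^*(y_j)\le2^qP^*$ on $E_j$. Therefore
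$$\Big|\sum_lb_lP(z_l)\Big|\le C\delta,\qquad\sum_lb_l|P(z_l)|\ge1-C\delta,\qquad\sum_lb_lP^*(z_l)\le C. \tag{8}$$

**Tilting the weights.** Let $\chi(t)=\max\{-1,\min\{1,t\}\}$. For any $P\in V$, set
$$w_l=Z^{-1}b_l\big(1+\tfrac12\chi(P(z_l))\big),$$
where $Z\in[\frac12,\frac32]$ makes the sum equal to $1$. These weights depend continuously on $P$, and $w_l\ge1/n$. Since $t\chi(t)\ge|t|-\frac14$, it follows from (8) that, for small $\delta$,
$$\sum_lw_lP(z_l)\ge\tfrac14-C\delta\qquad\text{when }\|P\|=1. \tag{9}$$

**Rounding continuously.** Let $\sigma(u)=\min\{l:w_0+\dots+w_l\ge u\}$ for $u\in(0,1)$, and define
$$x_i(P)=\gamma\Big(n\int_{(i-1)/n}^{i/n}\sigma(u)\,du\Big),\qquad i=1,\dots,n.$$
These points depend continuously on $P\in V$.

We compare $\frac1n\sum_iP(x_i(P))$ with $\int_0^1P(z_{\sigma(u)})\,du=\sum_lw_lP(z_l)$. Since $w_l\ge1/n$, each open interval $((i-1)/n,i/n)$ contains at most one jump of $\sigma$. An interval without a jump contributes no error. An interval containing the jump from $l$ to $l+1$ contributes at most
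$$\frac1n\operatorname*{osc}_{\gamma([l,l+1])}P\le C\delta\,b_lP^*(z_l),$$
by Lemma A.3. With (8) and (9), we get for $\|P\|=1$
$$\frac1n\sum_iP(x_i(P))\ge\tfrac14-C\delta.$$
Fix $\delta$ so that the right side is positive.

**Conclusion.** Equip $V$ with an inner product. Define a continuous map $\Phi:V\to V$ by
$$\langle\Phi(P),H\rangle=\frac1n\sum_iH(x_i(P))\qquad\text{for all }H\in V.$$
On $\{\|P\|=1\}$ we have $\langle\Phi(P),P\rangle>0$, so the straight homotopy from $\Phi$ to the identity does not vanish there. Thus $\Phi$ has Brouwer degree one on the unit ball and vanishes at some $P$. The points $x_i(P)$ integrate $V$ exactly, and hence all of $\Pi_m$. □

## C. Proof of Proposition 5.2

**Particles in $Q_R$.** By (1), $\mathrm{MMD}^2\le\operatorname{osc}_{Q_R}f$. By Theorem 5.1, some derivative $F=\partial_jf$ therefore satisfies
$$\max_{Q_R}|F|\ge e^{-Cm_nL(m_n)}. \tag{10}$$
Since $f(z)=\int e^{i\xi\cdot z}\hat\nu(\xi)\omega(\xi)\,d\xi$ and $|\hat\nu|\le2$,
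$$|F(z)|\le2\int|\xi|\,e^{|\xi||\mathrm{Im}\,z|}\,\omega(\xi)\,d\xi. \tag{11}$$

If $a=1$, then $F$ is holomorphic and bounded by $C$ on $G^d$, for a fixed thin open rectangle $G\supset[-R,R]$. By (10), Lemma A.4(b) applies to $F/C$ with $N\le Cm_n$.

If $a>1$, then $F$ is entire. Young's inequality in (11) gives $M_F(t)\le C(1+t^{a/(a-1)})$. Take $T=m_n^{1-1/a}$. Since $N_F$ is nondecreasing,
$$\lfloor\log_2(T/R)\rfloor\,N_F(R)\le M_F(T)-M_F(R)\le Cm_n\log m_n .$$
The first factor is at least $c\log m_n$, so $N_F(R)\le Cm_n$. Apply Lemma A.4(b) to $e^{-M_F(2R)}F$, taking for $G$ and $S$ the discs of radii $2R$ and $R$.

**Gaussian kernel and arbitrary particles.** The function $f$ is nonzero and vanishes at infinity, so no $\partial_jf$ vanishes identically. If $N_{\partial_jf}(R)\le m_n$ for some $j$, Lemma A.4(b) gives the result. Suppose instead that $N_{\partial_jf}(R)>m_n$ for all $j$. We show that the particles then lie in $Q_R$.

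For all $j$ and $t\ge R$, (11) gives
$$M_{\partial_jf}(t)\le M_{\partial_jf}(2t)-m_n\le C(1+t^2)-m_n.$$
Take $t$ to be a small constant times $\sqrt{m_n}$. Then $\operatorname{osc}_{Q_t}f\le e^{-cm_n}$. At a corner of $Q_t$ we have $f\ge-\int k(\cdot,y)\,d\pi(y)\ge-e^{-cm_n}$. Hence, for large $n$,
$$\int_{Q_t}f\,dx\ge-e^{-cm_n}.$$

Let $\kappa=\int k(x,0)\,dx$. For $y\in K$, we have $\int_{Q_t}k(x,y)\,dx\ge\kappa-e^{-cm_n}$. For $y\notin Q_t$, this integral is at most $\kappa/2$. A particle outside $Q_t$ would therefore give
$$\int_{Q_t}f\,dx\le-\frac{\kappa}{2n}+e^{-cm_n}.$$
This is a contradiction for large $n$, because $m_n\ge cn^{1/D}$.

So all particles lie in $Q_t$, and $\mathrm{MMD}^2\le\operatorname{osc}_{Q_t}f\le e^{-cm_n}$. By Lemma A.6 they lie in $Q_R$, and the first case applies. □

## D. Proof of Theorem 5.3

**Lower bounds.** Let $Q$ be the cube of Assumption 1. Put $\delta=\theta/m_n$, with $\theta$ a small constant, and
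$$Y=\{x\in Q:\ |x-x_i|>2\delta\text{ for all }i\}.$$
For large $n$, the particles within $2\delta$ of $Q$ lie in the interior of $K$, and they are critical points of $f$. By Proposition 5.2,
$$\mathrm{vol}(Q\setminus Y)\le Cm_n\delta^{1-d}(3\delta)^d\le C\theta\le\tfrac12\mathrm{vol}(Q)$$
for small $\theta$. Thus $\pi(Y)\ge c$.

Let $g$ be the indicator of the $\delta$-neighbourhood of $Y$, convolved with a standard mollifier supported in the ball of radius $\delta$. Then $g\ge0$, $g=1$ on $Y$, and $g$ vanishes at every particle. So $|\int g\,d\nu|\ge c$.

The support of $g$ lies in a fixed bounded set, and $\|\partial^\alpha g\|_\infty\le C_\alpha\delta^{-|\alpha|}$. Hence $g$ is $C/\delta$-Lipschitz. Interpolating between integer orders gives $\|g\|_{H^s}\le C\delta^{-s}$. By duality, $W_1\ge c\delta$ and $\|\nu\|_{-s}\ge c\delta^s$. This proves (i). Since minimizers are stationary states in $Q_R$ and $W_p\ge W_1$, it also proves the lower bounds in (ii).

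**Low frequencies of a minimizer.** Let $A$ be the constant of Lemma A.5 for $b=1$. Let $m=\lfloor\theta'm_n\rfloor$, with $\theta'$ so small that Theorem 5.1 gives $\mathrm{MMD}<e^{-AmL(m)}$. The lemma then implies
$$|\hat\nu(\xi)|\le e^{-m}\qquad\text{for }|\xi|\le m. \tag{12}$$

**Upper bound in $W_p$.** Put $\varphi_m=m^d\varphi(m\,\cdot)$. Convolution with $\varphi_m$ moves a probability measure by at most $C/m$ in $W_p$. By (12), the function $h=\nu\star\varphi_m$ satisfies $\|h\|_\infty\le Cm^de^{-m}$. Every moment of $|h|$ is bounded uniformly in $n$, because $\nu$ is supported in $Q_R$.

We use the inequality $W_p^p(\alpha,\beta)\le2^{p-1}\int|x|^p\,d|\alpha-\beta|$ (Villani, 2009, Theorem 6.15). With Cauchy–Schwarz, it gives
$$W_p^p(\mu_n\star\varphi_m,\pi\star\varphi_m)\le C\Big(\int\frac{|h|\,dx}{(1+|x|)^{d+1}}\Big)^{1/2}\Big(\int(1+|x|)^{2p+d+1}|h|\,dx\Big)^{1/2}\le Cm^{d/2}e^{-m/2}.$$
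The triangle inequality yields $W_p(\mu_n,\pi)\le C/m\le C/m_n$.

**Upper bound in the Sobolev norms.** Suppose $\pi$ has a square-integrable density, so that $\hat\pi\in L^2$. For any $\xi_0\in\mathbb R^d$,
$$\int|\hat\mu_n(\xi)|^2\,\hat\varphi\Big(\frac{\xi-\xi_0}m\Big)d\xi=c_d\iint e^{-i\xi_0\cdot(x-y)}\varphi_m(x-y)\,d\mu_n(x)\,d\mu_n(y).$$
Since $\varphi\ge0$, this quantity is largest at $\xi_0=0$. There it is at most $\int_{|\xi|\le m}|\hat\mu_n|^2\le C$, by (12). So the integral of $|\hat\nu|^2$ over any ball of radius $m/2$ is at most $C$.

Cover $\{|\xi|>m\}$ by such balls, centred on the lattice $(m/\sqrt d)\mathbb Z^d$. Using (12) on the remaining region, and $s>d/2$, we obtain
$$\|\nu\|_{-s}^2\le Ce^{-2m}+C\sum_{j\in\mathbb Z^d\setminus\{0\}}(m|j|)^{-2s}\le Cm_n^{-2s}.\qquad\square$$
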